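# The Price of Partial Symmetry in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression estimator can be partially symmetrised by averaging it over any probability distribution on a set $U$ of transformations. The best distribution need not be uniform on a subgroup, and it can beat every subgroup by a power of the sample size $n$. We ask what it costs to match this distribution from data. For linear smoothers and measure-preserving transformations we prove an oracle inequality, with leading constant arbitrarily close to one, whose remainder is controlled by the growth of the product sets $U^r$. The remainder is $\log^2 n/n$ for Lie groups of polynomial growth, including compact ones. It is $n^{-2/(2+\alpha)}$, up to logarithms, when $U^r$ grows like $\exp(r^\alpha)$. We prove matching worst-case lower bounds. The main tool is a relative-error sparsification theorem for arbitrary averages over a group.

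## 1 Introduction

A $\beta$-Hölder regression function of $d$ variables can be estimated at the rate $n^{-2\beta/(2\beta+d)}$. If it is invariant under a known compact group, $d$ can be replaced by the dimension of the quotient space. Christie and Aston (2024) obtain this gain by applying to a base estimator $f_n$ the *partial symmetrisation operator*
$$S_\rho f_n(x)=\int f_n(g^{-1}\cdot x)\,d\rho(g),$$
where $\rho$ is a distribution on a compact set $U$ of transformations. When the symmetry is unknown, they attach an operator to each closed connected subgroup and select a subgroup by validation.

The operator makes sense for every $\rho$, however, and it reduces variance whether or not $\rho$ comes from a subgroup. This raises a question: **can one estimator do as well as the best of all partial symmetrisations?** We look for bounds of the form
$$\mathbb E\|\hat f-f\|^2\le(1+\eta)\inf_\rho\mathbb E\|S_\rho f_n-f\|^2+\text{price}.$$
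General convex aggregation gives a price of order $\sqrt{\log n/n}$. This hides the whole gain whenever the target rate is faster than $n^{-1/2}$.

The key idea is that the convex hull of an orbit looks the same from each of its vertices. Noise cannot increase for long along a path of transformations. If there are few paths, then the starting vertex itself must have a fair chance of being a near-maximum of the noise. The hull is therefore narrow near that vertex, which is where the averages with small bias lie. Two examples show what is gained.

**Example 1.1 (Two Periods).** Let the circle $\mathbb T=\mathbb R/\mathbb Z$ act on itself, with uniform design and trigonometric projection estimators. Put $p=\lceil n^{1/(2\beta+1)}\rceil$ and
$$f(x)=p^{-\beta}\{\cos 2\pi px+\cos2\pi(p+1)x\},$$
which lies in a fixed Hölder ball. Every nontrivial closed subgroup removes one of the two frequencies. Hence every choice of subgroup and degree has risk at least of order $\min(p^{-2\beta},p/n)\asymp p/n$.

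Let $F_q(x)=\sum_{|j|<q}(1-|j|/q)e^{2\pi ijx}$ be the Fejér kernel, with $q=\lceil p^{1/3}\rceil$, and let $\rho$ have density $F_q(px)F_q((p+1)x)$. Then $S_\rho f=(1-1/q)f$, and $S_\rho$ retains only $O(q)$ frequencies up to degree $p+1$. The risk is $O(p^{1/3}/n)$. For $\beta=1$ this is $n^{-8/9}$ in place of $n^{-2/3}$, although $f$ has no translation symmetry.

**Example 1.2 (Rotations).** Let $SO(3)$ act on the unit ball, with uniform design and polynomial projection estimators. The distributions $\rho$ include the uniform law on each closed subgroup, small rotations about any axis, and all mixtures and convolutions of these. Our estimator matches all of them, and the best degree up to $n$, at a price of order $\log^2n/n$.

### 1.1 Related Work

#### 1.1.1 Selecting a Symmetry

Tahmasebi and Jegelka (2023) give minimax rates for a known group. The closest work to ours is Christie and Aston (2024). Their adaptation argument treats the validation error of the selected subgroup as unbiased, so it has no term for the size of the search. That term is our subject, and we do not use their theorem.

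Soleymani et al. (2026) recover an exact invariance subgroup of bounded index in a finite group. Chen et al. (2020) describe the trade-off between bias and variance under approximate invariance. Benton et al. (2020) and Chatzipantazis et al. (2021) learn augmentation distributions, the latter with PAC-Bayes bounds.

#### 1.1.2 Aggregating Smoothers

The remainder $\sqrt{\log n/n}$ is optimal for convex aggregation of a general dictionary of size $n$ (Tsybakov, 2003). Parametric remainders are available for ordered, commuting smoothers (Kneip, 1994). For translations of a sequence, adaptive filters estimate solutions of unknown linear recurrences within logarithmic factors of the minimax risk (Ostrovskii, 2024). Our operators need not be ordered, commuting or normal, and $f$ need only be bounded.

#### 1.1.3 Sparse Group Averages

Following Alon and Roichman (1994), Tahmasebi and Weber (2025, 2026) approximate the *uniform* average over a finite group by logarithmically many random elements, with relative error. For general $\rho$ and $\|u\|=1$, an average of $m$ samples can have error of order $(\|S_\rho u-u\|/m)^{1/2}$, which is far from a relative error.

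Our remedy builds on an observation of Chandrasekaran et al. (2012): vertex-transitive polytopes have narrow tangent cones. We extend it to sets that are not groups, and this is where growth enters.

### 1.2 Main Contributions

Let $\Lambda_r$ be the logarithmic size of $U^r$ at resolution $1/n$, defined in Section 2.2, and put
$$\Delta_n=\min_{1\le r\le n}\Big\{\frac1{r^2}+\frac{\Lambda_1\Lambda_r}{n}\Big\}.\tag{1.1}$$

1. (Section 3) We show that every $\rho$ can be replaced by a distribution on $O(\Lambda_r)$ points. The replacement is close in operator norm, and preserves the bias at a given function up to a small relative error and $O(1/r)$.
2. (Section 4) We prove an oracle inequality over all $\rho$ with price $O(\Delta_n)$. For Lie groups of polynomial growth this is $O(\log^2n/n)$.
3. (Section 5) We show that $\log^2n/n$ cannot be improved, and that the exponent $2/(2+\alpha)$ given by (1.1) is sharp for every growth exponent $\alpha\in(0,1]$. We also exhibit a fixed Lie group action for which the price exceeds $1/n$ by a power of $n$.

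### 1.3 Other Notation

We write $\|\cdot\|$ for the $L^2$ norm of a function and the operator norm of an operator, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. The closed ball of radius $s$ about zero is $B(s)$. The Gaussian width of a set is $w(\mathcal B)=\mathbb E\sup_{v\in\mathcal B}Z(v)$, where $Z$ is the centred linear Gaussian process with $\mathbb EZ(v)^2=\|v\|^2$. Constants $c,C$ may change between lines. Standard results are collected as (A1)–(A6) in the appendix.

## 2 Background

### 2.1 The Statistical Problem

Let $(\mathcal X,\mu)$ be a probability space and $H$ the real space $L^2(\mu)$. We observe $n\ge3$ independent pairs with
$$Y_i=f(X_i)+\epsilon_i,\qquad X_i\sim\mu,\qquad\|f\|_\infty\le L.$$
The errors are identically distributed and independent of the covariates, with mean zero and variance $\sigma^2>0$. We take $\mu$, $L$ and $\sigma$ as known.

A finite-rank operator $A=\sum_j\phi_j\langle\psi_j,\cdot\rangle$ defines the **linear estimator** $f_n^A=n^{-1}\sum_{i,j}Y_i\psi_j(X_i)\phi_j$. Its risk is
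$$R_n(A)=\mathbb E\|f_n^A-f\|^2=\|f-Af\|^2+n^{-1}\|A\Sigma^{1/2}\|_F^2,\tag{2.1}$$
where $\langle\phi,\Sigma\phi\rangle=\operatorname{Var}(Y\phi(X))$. Note that $\sigma^2I\preceq\Sigma\preceq(\sigma^2+L^2)I$.

Fix a finite family $\mathcal K$ of **base smoothers**, for example one per bandwidth. These are operators with $\|K\|\le1$ whose ranges lie in a finite-dimensional space $V\subseteq H$. Put $N=\max(\dim V,|\mathcal K|)$.

### 2.2 Transformations and Their Growth

Let a second countable, locally compact group $\mathcal G$ act on $\mathcal X$ and preserve $\mu$. We identify $g$ with the orthogonal operator $g\phi(x)=\phi(g^{-1}\cdot x)$, and assume that $g\mapsto g\phi$ is continuous. Let $U\subseteq\mathcal G$ be compact and contain the identity $e$. For a distribution $\rho$ on $U$ put $S_\rho=\int g\,d\rho(g)$. The partially symmetrised estimator $S_\rho f_n^K$ then has risk $R_n(S_\rho K)$.

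Write $U^r$ for the set of products of $r$ elements of $U$, and $d_V(g,h)=\|(g-h)|_V\|$. A set is **separated** if its distinct points have $d_V>1/n$. Let $P_r$ be the largest size of a separated subset of $U^r$, and define the **growth function**
$$\Lambda_r=\log(nNP_r).$$
Fix a maximal separated set $U_0\subseteq U$ containing $e$. Every point of $U$ is within $1/n$ of $U_0$.

We call $K$ **equivariant** if it is self-adjoint, satisfies $0\preceq K\preceq I$, and commutes with $U$. In that case
$$\|f-Kf\|\le\|f-S_\rho Kf\|.\tag{2.2}$$
Indeed, $S_\rho$ preserves each eigenspace of $K$, and $\|\phi-tS_\rho\phi\|\ge(1-t)\|\phi\|$ for $0\le t\le1$.

## 3 Approximating a Particular Symmetrisation

All constants in this section are absolute.

### 3.1 Sparse Symmetrisation Operators

We first bound the size of the set of averages that move a function only slightly.

**Proposition 3.1 (Width Near a Vertex).** *Let $u\in V$ have norm one, and let $\mathcal C=\operatorname{conv}\{tu:t\in U_0\}$. For $s>0$ and $1\le r\le n$,*
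$$w\big((\mathcal C-u)\cap B(s)\big)\le C(s+1/r)\sqrt{\Lambda_r}.$$

Such an average is therefore nearly determined by $O(\Lambda_r)$ linear measurements. Matching these measurements exactly gives our main tool.

**Theorem 3.2 (Sparse Symmetrisation).** *There is a constant $C_0$ with the following property. Let $0<\tau<1$, $1\le r\le n$ and $m=\lceil C_0\tau^{-4}\Lambda_r\rceil$. Let $\mathcal P_m$ be the set of distributions on $U_0$ with at most $m$ atoms and weights in $(nm)^{-1}\mathbb Z$. For every $u\in V$ and every distribution $\rho$ on $U$, some $\tilde\rho\in\mathcal P_m$ satisfies*
$$\|(S_{\tilde\rho}-S_\rho)|_V\|\le\tau+\frac3n,\qquad\|S_{\tilde\rho}u-S_\rho u\|\le\tau\|S_\rho u-u\|+\frac{5\|u\|}r.$$

### 3.2 Removing the Excess Variance

A sparse average can have many small singular values, and so a large variance. Discarding them can create bias, which we correct as follows. Given a finite-rank operator $\tilde B$ and $0<\eta\le1/2$, let $Q$ project onto its left singular vectors with singular value above $\eta$. Define
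$$\mathsf T_\eta(\tilde B)=\big(I-(I-Q)\tilde B\big)^{-1}Q\tilde B.$$

**Proposition 3.3.** *Suppose that $B$ has finite rank and $\|\tilde B-B\|\le\eta^2$. Then $A=\mathsf T_\eta(\tilde B)$ has rank at most $4\eta^{-2}\|B\|_F^2$. For every $f\in H$ and every bounded operator $W$,*
$$\|f-Af\|\le\frac{\|f-\tilde Bf\|}{1-\eta},\qquad\|AW\|_F\le\frac{\|BW\|_F+2\eta\|B\|_F\|W\|}{1-\eta}.$$

## 4 Adaptation to the Best Symmetrisation

### 4.1 Defining the Estimator

Fix $0<\eta\le1/8$. Let $r$ attain (1.1), and take $m$ from Theorem 3.2 with $\tau=\eta^2/2$. Reserve $n'=\lceil\eta n\rceil$ observations for validation.

1. On the other $n-n'$ observations, compute the linear estimator of $\mathsf T_\eta(S_{\tilde\rho}K)$ for each $K\in\mathcal K$ and $\tilde\rho\in\mathcal P_m$. Clip these to $[-L,L]$ and call them $\phi_1,\dots,\phi_J$.
2. Put $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$ and $\lambda=\eta/(4\sigma^2+16L^2)$. On the validation sample compute
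$$T_{jk}=\frac1{n'\lambda}\sum_i\psi\Big(\lambda\big[(Y_i-\phi_j(X_i))^2-(Y_i-\phi_k(X_i))^2\big]\Big).$$
3. Return $\hat f=\phi_{\hat\jmath}$, where $\hat\jmath$ minimises $\max_kT_{jk}$.

The last two steps use the robust comparisons of Catoni (2012) and Audibert and Catoni (2011), so the noise needs only two moments.

### 4.2 Risk of the Estimator

**Theorem 4.1 (Oracle Inequality).** *For every $f$ with $\|f\|_\infty\le L$,*
$$\mathbb E\|\hat f-f\|^2\le\min_{K\in\mathcal K}\Big\{(1+C\eta)\inf_\rho R_n(S_\rho K)+C\eta\|f-Kf\|^2\Big\}+C\eta^{-10}\Delta_n.$$
*The infimum is over all distributions on $U$, and $C$ depends only on $L$ and $\sigma$. For equivariant $K$ the term $C\eta\|f-Kf\|^2$ can be omitted.*

To evaluate the price for Lie groups we use one regularity condition.

**Assumption (L).** $\mathcal G$ is a fixed Lie group with a left-invariant Riemannian distance $d_{\mathcal G}$, and $U$ is a fixed compact neighbourhood of $e$. For a fixed $a_0$, we have $N\le n^{a_0}$, and $d_V(g,e)\le n^{a_0}d_{\mathcal G}(g,e)$ on the identity component.

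This holds for polynomials of degree at most $n$ under rotations, and for trigonometric polynomials of degree at most $n$ under translations. Recall that $\mathcal G$ has **polynomial growth** if the Haar measure of $U^r$ is bounded by a polynomial in $r$. Compact, abelian and connected nilpotent Lie groups have this property.

**Corollary 4.2 (Size of the Price).**

*(a) Under (L), $\Delta_n=O((\log n/n)^{2/3})$. If $\mathcal G$ also has polynomial growth, then $\Delta_n=O(\log^2n/n)$.*

*(b) Suppose that $\Lambda_1=O(\log n)$ and that $\Lambda_r=O(r^\alpha\log^2n)$ uniformly in $r\le n$. Then $\Delta_n=O((\log^3n/n)^{2/(2+\alpha)})$. This holds with $\alpha=1$ whenever $|U|$ and $N$ are polynomial in $n$.*

Exact symmetry is a special case. Suppose that $f$ is invariant under a closed subgroup $G\subseteq U$, connected or not, and that $K$ projects onto a $U$-invariant space. The uniform distribution on $G$ then has risk at most $\|f-Kf\|^2+(\sigma^2+L^2)N_G/n$, where $N_G$ is the dimension of the $G$-invariant part of that space.

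### 4.3 Unknown Designs

The covariate distribution itself need not be known or invariant, if we accept a constant factor.

**Corollary 4.3.** *Suppose instead that $X_i\sim\tilde\mu$, where $\tilde\mu\le\kappa\mu$ is unknown. Take $\eta=1/8$, and in step 1 use clipped least squares on the range of each operator. Then, with $C=C(L,\sigma,\kappa)$,*
$$\mathbb E\|\hat f-f\|_{L^2(\tilde\mu)}^2\le C\min_K\inf_\rho\Big\{\|f-S_\rho Kf\|^2+\|f-Kf\|^2+\frac{\|S_\rho K\|_F^2}n\Big\}+C\Delta_n.$$

## 5 Lower Bounds

Now let the noise be Gaussian, and let $\mathcal K$ contain only the orthogonal projection $K$ onto $V$. For a fixed $D>1$ define the **minimax price**
$$\Pi_n(D)=\inf_{\hat f}\ \sup_{f\in V,\ \|f\|_\infty\le L}\Big\{\mathbb E\|\hat f-f\|^2-D\inf_\rho R_n(S_\rho K)\Big\},$$
where the first infimum is over all estimators. Theorem 4.1 gives $\Pi_n(D)=O(\Delta_n)$. The following results hold for every fixed $D>1$ and $L,\sigma>0$, for all large $n$, with positive constants independent of $n$.

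**Theorem 5.1 (Every Growth Exponent Is Sharp).** *Let $0<\alpha\le1$. There are a set $U$ of volume-preserving diffeomorphisms of $\mathbb T^3$ and a space $V$, with $|U|,\dim V\le n$, such that $\Lambda_r\le Cr^\alpha\log^2n$ for all $r\le n$ and*
$$\Pi_n(D)\ge c\,n^{-2/(2+\alpha)}(\log n)^{-5/2}.$$

At the other end of the scale, both logarithms in Corollary 4.2(a) are needed.

**Proposition 5.2 (Compact Groups).** *Let $U=\mathbb T$ act on itself. There is a translation-invariant space $V$ of trigonometric polynomials of degree at most $n$ for which $\Pi_n(D)\asymp\log^2n/n$.*

Finally, polynomial growth cannot be dropped from that bound, even for a fixed smooth action. Let $v$ be a unit eigenvector of $M=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ with eigenvalue $\lambda=(3+\sqrt5)/2$. The map $a:x\mapsto M^{-1}x$ and the translations $x\mapsto x+sv$ generate an action of the Lie group $\mathbb R\rtimes\mathbb Z$ on $\mathbb T^2$.

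**Proposition 5.3 (A Lie Group of Exponential Growth).** *Let $U$ consist of $a$ and the translations with $|s|\le1$. There are $\varepsilon>0$ and spaces $V$ satisfying (L) for which $\Pi_n(D)\ge cn^{-1+\varepsilon}$.*

## 6 Discussion

### 6.1 The Role of the Group

The oracle uses each transformation once, yet the price depends on long products of transformations. For an arbitrary set of polynomial size, the worst-case price is $n^{-2/3}$ up to logarithms. It falls to $\log^2n/n$ when the set is a group. The group law thus helps even when $f$ is invariant under nothing.

### 6.2 Limitations

The lower bounds are worst cases over $V$, and in Theorem 5.1 also over $U$. We do not claim that $\Delta_n$ is sharp for each individual action and smoother. The upper bounds require linear base estimators and an invariant reference probability measure.

For a fixed compact Lie group the estimator compares $\exp(O(\log^2n))$ candidates. We have not obtained a polynomial-time version.

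## 7 Proofs

### 7.1 Proofs in Section 3

**Proof of Proposition 3.1.** Let $\mathcal N_0=\{e\}$, and let $\mathcal N_j$ be a maximal separated subset of $U^j$ for $1\le j\le r$. For each $j<r$, $g\in\mathcal N_j$ and $t\in U_0$, fix a successor $g'\in\mathcal N_{j+1}$ with $d_V(gt,g')\le1/n$.

Put $b=4\sqrt{\Lambda_r}$. Let $E$ be the event that $|Z(gu)|\le b$ for all $g\in\bigcup_j\mathcal N_j$, and $|Z(gtu-g'u)|\le b/n$ for all the triples $(j,g,t)$. There are at most $3e^{2\Lambda_r}$ conditions, each failing with probability at most $2e^{-8\Lambda_r}$. Hence $\mathbb P(E)\ge1/2$.

Define $M(g)=\max_{t\in U_0}Z(gtu-gu)$. Starting at $g_0=e$, choose $t_j$ attaining $M(g_j)$ and let $g_{j+1}$ be the corresponding successor. On $E$,
$$\sum_{j<r}M(g_j)\le Z(g_ru)-Z(u)+rb/n\le3b.$$
So on $E$, one of the at most $rP_r\le e^{\Lambda_r}$ elements of $\bigcup_{j<r}\mathcal N_j$ has $M(g)\le3b/r$. Each fixed $g$ is orthogonal, so $M(g)$ has the law of $M(e)$. A union bound gives
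$$\mathbb P\big(M(e)\le3b/r\big)\ge\tfrac12e^{-\Lambda_r}.$$

Let $F$ be the supremum of $Z$ over $(\mathcal C-u)\cap B(s)$. Then $F\le M(e)$, and $F$ is an $s$-Lipschitz function of a standard Gaussian vector. By (A1),
$$\mathbb EF\le3b/r+s\sqrt{2\Lambda_r+2\log2}.\qquad\square$$

**Lemma 7.1 (Sampling with Exact Moments).** *Let $\rho$ be a distribution on $U_0$, let $\Phi:U_0\to\mathbb R^k$, and let $0<\tau<1$. Some distribution $\tilde\rho$ on $U_0$ with at most $C(k+\Lambda_1)/\tau^2$ atoms satisfies*
$$\textstyle\int\Phi\,d\tilde\rho=\int\Phi\,d\rho,\qquad\|(S_{\tilde\rho}-S_\rho)|_V\|\le\tau.$$

*Proof.* Put $\gamma=\tau/3$, and let $\nu$ be the empirical law of $\lceil C(k+\Lambda_1)/\tau^2\rceil$ draws from $\rho$. The maps $t|_V$, $t\in U_0$, take values in a common space of dimension at most $NP_1$. By (A3), (A4) and Markov's inequality, we can fix a realisation with
$$\|(S_\nu-S_\rho)|_V\|\le\gamma,\qquad\sup_{\theta,x}\big|(\nu-\rho)\{\langle\theta,\Phi\rangle\le x\}\big|\le\gamma.$$

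Let $\mathcal Q$ be the compact convex set of distributions on $U_0$ within total variation distance $\gamma$ of $\nu$. Fix $\theta$ and put $h=\langle\theta,\Phi\rangle$. Form $\nu_\theta\in\mathcal Q$ by moving mass $\gamma$ from the lowest values of $h$ under $\nu$ to a maximiser of $h$ on $U_0$. For $x<\max h$,
$$\nu_\theta(h\le x)=\big(\nu(h\le x)-\gamma\big)_+\le\rho(h\le x).$$
Thus $\int h\,d\nu_\theta\ge\int h\,d\rho$. This holds for every $\theta$, so the separation theorem gives $\nu'\in\mathcal Q$ with $\int\Phi\,d\nu'=\int\Phi\,d\rho$.

Write $\nu'=\min(\nu,\nu')+\pi$, where $\pi$ has mass at most $\gamma$. By Carathéodory's theorem we may replace $\pi$ by a nonnegative measure on $k+1$ points with the same mass and the same integral of $\Phi$. The resulting $\tilde\rho$ has at most $k+1$ more atoms than $\nu$, and $\|S_{\tilde\rho}-S_\nu\|\le2\gamma$. $\square$

**Proof of Theorem 3.2.** We may take $\|u\|=1$. Suppose first that $\rho$ is supported on $U_0$. Put
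$$s=\|S_\rho u-u\|+1/r,\qquad\mathcal B=(\mathcal C-S_\rho u)\cap B(s).$$
A translate of $\mathcal B$ lies in $(\mathcal C-u)\cap B(2s)$, so Proposition 3.1 gives $w(\mathcal B)\le Cs\sqrt{\Lambda_r}$. By (A2) there is a linear map $\Gamma$ into $\mathbb R^k$, with $k\le C\Lambda_r/\tau^2$, such that $\mathcal B\cap\ker\Gamma\subseteq B(\tau s)$.

The set $(\mathcal C-S_\rho u)\cap\ker\Gamma$ is convex, contains zero, and has no point with norm in $(\tau s,s]$. It therefore lies in $B(\tau s)$. Apply Lemma 7.1 with $\Phi(t)=\Gamma(tu)$. The resulting $\tilde\rho$ has at most $C\tau^{-4}\Lambda_r$ atoms, and
$$\|(S_{\tilde\rho}-S_\rho)|_V\|\le\tau,\qquad\|S_{\tilde\rho}u-S_\rho u\|\le\tau s.$$

For general $\rho$, first move each point to its nearest point of $U_0$. This changes $S_\rho|_V$ by at most $1/n$. At the end, round all but one weight down to a multiple of $1/(nm)$, and give the excess to the remaining atom. This changes the operator by at most $2/n$. The total errors are at most $\tau+3/n$ and $\tau\|S_\rho u-u\|+1/r+4/n$. $\square$

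**Proof of Proposition 3.3.** Put $E=(I-Q)\tilde B$, so that $\|E\|\le\eta$. The identity
$$I-A=(I-E)^{-1}(I-\tilde B)$$
gives the bias bound. By Weyl's inequality, $B$ has at least $\operatorname{rank}Q$ singular values above $\eta-\eta^2\ge\eta/2$. Hence $\operatorname{rank}A\le\operatorname{rank}Q\le4\eta^{-2}\|B\|_F^2$. Finally,
$$(1-\eta)\|AW\|_F\le\|Q\tilde BW\|_F\le\|BW\|_F+\eta^2\sqrt{\operatorname{rank}Q}\,\|W\|.\qquad\square$$

### 7.2 Proofs in Section 4

**Lemma 7.2 (Validation).** *Fix functions $\phi_1,\dots,\phi_J$ bounded by $L$, and let $r_j=\mathbb E(\phi_j(X)-f(X))^2$. For any covariate distribution,*
$$(1-\eta)\,\mathbb Er_{\hat\jmath}\le(1+3\eta)\min_jr_j+\frac{2\log J}{n'\lambda}.$$

*Proof.* The loss difference $\ell=(\phi_k-\phi_j)(2Y-\phi_j-\phi_k)$ satisfies
$$\mathbb E\ell=r_j-r_k,\qquad\mathbb E\ell^2\le2(4\sigma^2+16L^2)(r_j+r_k).$$
Since $e^{\psi(t)}\le1+t+t^2/2$, it follows that
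$$\mathbb E\exp(n'\lambda T_{jk})\le\exp\big(n'\lambda[(1+\eta)r_j-(1-\eta)r_k]\big).$$
Let $*$ minimise $r_j$, and put $W=\max_k\{T_{*k}-(1+\eta)r_*+(1-\eta)r_k\}$. Jensen's inequality gives $\mathbb EW\le\log J/(n'\lambda)$. By antisymmetry of $T$ and the choice of $\hat\jmath$,
$$(1-\eta)r_{\hat\jmath}-(1+\eta)r_*-W\le T_{\hat\jmath*}\le\max_kT_{*k}\le W+2\eta r_*.$$
Rearrange and take expectations. $\square$

**Proof of Theorem 4.1.** The loss is at most $4L^2$, so we may assume that $\eta^{-10}\Delta_n$ is below a small constant. Then $m\le n$, $3/n\le\eta^2/2$ and $n'\le2\eta n$. The number of candidates satisfies
$$\log J\le\log N+m\log\big(P_1(nm+1)\big)\le C\eta^{-8}\Lambda_1\Lambda_r.\tag{7.1}$$

Fix $K$ and $\rho$, and apply Theorem 3.2 to $u=Kf$. Put $B=S_\rho K$, $\tilde B=S_{\tilde\rho}K$ and $A=\mathsf T_\eta(\tilde B)$. We have $\|\tilde B-B\|\le\eta^2$ and $\|S_\rho u-u\|\le\|f-Bf\|+\|f-Kf\|$. Proposition 3.3 therefore gives
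$$(1-\eta)\|f-Af\|\le(1+\tau)\|f-Bf\|+\tau\|f-Kf\|+5L/r.\tag{7.2}$$
Since $\sigma\|B\|_F\le\|B\Sigma^{1/2}\|_F$, it also gives $\|A\Sigma^{1/2}\|_F\le(1+C\eta)\|B\Sigma^{1/2}\|_F$.

Square these bounds using $(x+y)^2\le(1+\eta)x^2+(1+\eta^{-1})y^2$, and insert them in (2.1):
$$R_{n-n'}(A)\le(1+C\eta)R_n(B)+C\eta\|f-Kf\|^2+\frac C{\eta r^2}.$$
Clipping cannot increase the loss. Apply Lemma 7.2 conditionally on the training sample. By (7.1), its last term is at most $C\eta^{-10}\Lambda_1\Lambda_r/n$. Minimising over $K$ and $\rho$ proves the inequality, and (2.2) gives the final assertion. $\square$

**Proof of Corollary 4.2.** For (a), let $W$ be the ball of radius $n^{-a_0-1}/2$ about $e$, which lies in $U$ for large $n$. Since $d_V(g,h)=d_V(h^{-1}g,e)$, separated points $g$ have disjoint translates $gW$. Comparing left Haar measures gives
$$\Lambda_r\le C\log n+\log\operatorname{vol}(U^{r+1}).$$
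Under polynomial growth take $r=n$. In general, compactness gives $U^2\subseteq FU$ for a finite set $F$, so $\operatorname{vol}(U^{r+1})\le|F|^r\operatorname{vol}(U)$. Now take $r=\lceil(n/\log n)^{1/3}\rceil$.

For (b), take $r=\lceil(n/\log^3n)^{1/(2+\alpha)}\rceil$. The last assertion follows from $P_r\le|U|^r$. $\square$

**Proof of Corollary 4.3.** Take $A$ and $B$ as in the proof of Theorem 4.1. The range of $A$ contains $Af$ and has dimension at most $C\|B\|_F^2$. By (A6), clipped least squares on this range has risk at most $\kappa\|f-Af\|^2+C\|B\|_F^2/n$. Combine this with (7.1), (7.2) and Lemma 7.2. $\square$

### 7.3 Proofs in Section 5

**Proof of Theorem 5.1.** The construction combines a slow rotation with shears concentrated in a narrow window. Put
$$\ell=\log n,\quad R=\lceil n^{1/(2+\alpha)}\rceil,\quad k=\lfloor R^\alpha\rfloor,\quad J=\lfloor k/\ell^2\rfloor,\quad q=\frac k{14R\sqrt\ell}.$$
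Then $k\le R$ and $k/n\asymp R^{-2}$.

*Step 1: the transformations.* Use coordinates $(x,y,z)$ on $\mathbb T^3$, with $|x|\le1/2$. Identify a complex function $F(x,z)$ with $\sqrt2\operatorname{Re}(Fe^{2\pi iy})$. This is a real-linear isometry into $H$. For $1\le j\le2J$ define
$$\varphi(x)=\cos^{2k^2}(\pi x),\qquad\theta_j=n^2\varphi(x)\cos2\pi\big(z-\tfrac j{2J}\big),\qquad e_j=e^{i\theta_j}.$$
Let $a$ translate $x$ by $1/R$, and let $t_j$ translate $z$ by $j/(2J)$. Let $s_j$ be the shear $y\mapsto y-\theta_j/(2\pi)$, which multiplies $F$ by $e_j$. Take $U=\{e\}\cup\{at_j,as_j:j\le2J\}$, in the discrete group that it generates.

Let $Q=(2J)^{-1}\sum_jt_j$ and $h=(2J)^{-1}\sum_je_j$. Then $Qe_j=h$, and $h$ is invariant under each $t_j$. It is real because $e_{j+J}=\overline{e_j}$. Since $\varphi(x)\le e^{-\pi^2k^2x^2}$,
$$|e_j-1|\le n^{-7}\quad\text{when }|x|>\sqrt\ell/k.\tag{7.3}$$

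*Step 2: an almost fixed function.* Put $p=1-q(1-h)\in(0,1]$. By (7.3), $\sum_{i=1}^R(1-h)(x-i/R,z)\le7R\sqrt\ell/k$. Hence
$$P(x,z):=\prod_{i=1}^Rp(x-i/R,z)\in[\tfrac12,1].$$
Define
$$\chi(x,z)=\prod_{i=1}^Rp(x-i/R,z)^{(R+1-i)/R}.$$
Then $1/2\le\chi\le1$, and $\chi$ is invariant under each $t_j$. Comparing exponents shows that $a(p\chi)=P^{1/R}\chi$, so
$$\|a(p\chi)-\chi\|\le1/R.\tag{7.4}$$

*Step 3: the perturbations.* Put $v_j=a((e_j-h)\chi)$, and let $V$ be the real span of $\chi$ and the $v_j$. We have $Qv_j=0$ and $\sum_jv_j=0$. By (7.3), $\|v_j\|^2\le C\sqrt\ell/k$.

For $|x|\le1/(4k)$ we have $\varphi(x)\ge1/3$. For such $x$ and $j\ne j'$, the difference $\theta_j-\theta_{j'}$ is a sinusoid in $z$ with amplitude at least $2n^2/(3J)$. The van der Corput bound $|\int_0^1e^{it\sin2\pi z}dz|\le C|t|^{-1/2}$ shows that the Gram matrix of the $e_j(x,\cdot)$ has off-diagonal row sums $O(J^{3/2}/n)=o(1)$. Its eigenvalues are therefore at least $1/2$. Using $\chi\ge1/2$ and integrating over these $x$,
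$$\Big\|\sum_jc_jv_j\Big\|^2=\Big\|\chi\sum_jc_je_j\Big\|^2\ge\frac1{16k}\sum_jc_j^2\qquad\text{whenever }\sum_jc_j=0.\tag{7.5}$$

*Step 4: the hypotheses.* For $\omega\in\{0,1\}^J$ put
$$\zeta_\omega=\frac qJ\sum_{i=1}^Jv_{2i-\omega_i},\qquad f_\omega=b(\chi+\zeta_\omega),\qquad b^2=\frac{c_1J^2k}{nq^2\sqrt\ell}.$$
Here $b^2\asymp\ell^{-7/2}$, so $\|f_\omega\|_\infty\le L$ for large $n$. For small fixed $c_1$, neighbouring hypotheses have squared distance at most $\sigma^2/n$. By (7.5), any two have squared distance at least $c_1/(8n\sqrt\ell)$ times their Hamming distance. By (A5), every estimator has average risk at least
$$cJ/(n\sqrt\ell)\asymp n^{-2/(2+\alpha)}\ell^{-5/2}.\tag{7.6}$$

*Step 5: the oracle.* The operator
$$S_\omega=(1-q)aQ+\frac qJ\sum_{i=1}^Jas_{2i-\omega_i}$$
is an average over $U$. It satisfies $S_\omega\chi=a(p\chi)+\zeta_\omega$, and has norm at most $q$ on the span of the $v_j$. By (7.4),
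$$\|S_\omega f_\omega-f_\omega\|\le b/R+bq\|\zeta_\omega\|,\qquad\|S_\omega K\|_F^2\le1+2Jq^2.$$
For uniform $\omega$, the vector $\zeta_\omega$ has mean zero and independent summands, so $b^2\mathbb E\|\zeta_\omega\|^2\le CJ/n$. Also $b^2/R^2\le CJ/(n\ell^{3/2})$ and $q^2\le1/\ell$. The average oracle risk is thus $O(J/(n\ell))$, which is negligible against (7.6). This proves the bound on $\Pi_n(D)$.

*Step 6: the growth.* An element of $U^r$ acts on $F$ by one of at most $2JR\le n$ translations, followed by multiplication by $e^{i\Psi}$. Here $\Psi$ is a sum of at most $r$ terms
$$n^2\varphi(x-s)\cos2\pi(z-t),\qquad0\le s\le r/R.$$
Two elements with the same translation have $d_V\le\|\Psi-\Psi'\|_\infty$.

Each such $s$ is within $1/(2k)$ of a multiple of $1/k$. Modulo one, at most $\min(kr/R+2,k)\le3r^\alpha$ multiples are needed. The entire function $\varphi$ is bounded by $e^{\pi^2}$ on the strip $|\operatorname{Im}x|\le1/k$. By Cauchy's estimate, expanding $\varphi(x-s)$ in $s$ to $\lceil10\ell\rceil$ terms about the nearest multiple leaves an error $O(n^{-6})$.

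For $r\le n$, every $\Psi$ is therefore within $1/(4n)$ of a ball of radius $2n^3$ in a fixed space of dimension at most $Cr^\alpha\ell$, all in the supremum norm. A volume bound gives $P_r\le n(1+8n^4)^{Cr^\alpha\ell}$, as required. $\square$

**Proof of Proposition 5.2.** The upper bound is Corollary 4.2(a). For the lower bound, fix an integer $q\ge4\sqrt D$, and put $B=2q$ and $s=\lfloor\log n/(2\log B)\rfloor$. Let $V$ be spanned by the sines and cosines with frequencies
$$k_{j,t}=B^j+B^st,\qquad0\le j<s,\quad0\le t<B^s.$$
For $\mathbf t=(t_0,\dots,t_{s-1})$ put
$$f_{\mathbf t}(x)=b\sqrt2\sum_j\cos(2\pi k_{j,t_j}x),\qquad b^2=\frac{\sigma^2\log n}{16n}.$$

The sums $\sum_jc_jB^j$ with integers $|c_j|<q$ are distinct modulo $B^s$. Hence $\prod_jF_q(k_{j,t_j}x)$ is a probability density. Its Fourier coefficient at $k_{j,t}$ is $1-1/q$ if $t=t_j$, and zero otherwise. The oracle risk is thus at most
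$$sb^2/q^2+2s(\sigma^2+L^2)/n.$$

Draw $\mathbf t$ uniformly. Given its other coordinates, the $B^s\ge\sqrt n/B$ choices of $t_j$ have pairwise Kullback–Leibler divergence $(\log n)/16$. By (A5), every estimate of $t_j$ errs with probability at least $1/2$. Apply this to the nearest choice to $\hat f$ in the $j$th block of frequencies. An error costs at least $b^2/2$, and the blocks are orthogonal. The average risk is therefore at least $sb^2/4$, and $\Pi_n(D)\ge sb^2/8$ for large $n$. $\square$

**Proof of Proposition 5.3.** The map $k\mapsto\xi=\langle k,v\rangle$ is injective on $\mathbb Z^2$ and has dense image. For $\xi>0$ in this image write $c_\xi=\sqrt2\cos2\pi\langle k,x\rangle$. These functions are orthonormal, and $ac_\xi=c_{\lambda\xi}$. Averaging translations against an even density $p$ multiplies $c_\xi$ by $\hat p(\xi)=\int p(s)\cos(2\pi\xi s)\,ds$.

Fix a smooth even density $p$ supported in $[-1,1]$, and a small $q\in(0,1/10]$. Put $J=\lfloor n^\varepsilon\rfloor$, and choose frequencies $\xi_1,\dots,\xi_J\in[J^2,2J^2]$ at mutual distance at least $J/2$. Below, the exponents $C$ depend on $p$ and $q$ but not on $\varepsilon$. Define
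$$\gamma(\xi)=\prod_{l\ge0}\frac q{1-(1-q)\hat p(\lambda^{-l}\xi)},$$
so that
$$\gamma(\xi)=q\gamma(\xi/\lambda)+(1-q)\hat p(\xi)\gamma(\xi).\tag{7.7}$$
Each factor lies in $[q/2,1]$ and equals $1-O(\lambda^{-2l}\xi^2)$. Hence $\gamma_*:=\min_i\gamma(\xi_i)\ge J^{-C}$. For large $n$ we also have $\gamma(\lambda^j\xi_i)\le(2q)^j$ when $j\ge0$.

Put $\delta=(1-q)\gamma_*/(4J)$ and $T=\lceil J/\delta^2\rceil$, and let
$$u=\sum_{i=1}^J\sum_{j>-T}\min(1,1+j/T)\,\gamma(\lambda^j\xi_i)\,c_{\lambda^j\xi_i}.$$
The frequencies here are distinct because $\lambda>2$, and $\|u\|_\infty\le J^C$. Let $S$ be the average with mass $q$ on $a$ and mass $1-q$ on translations with density $p$. By (7.7), $Su-u$ has at most $JT$ nonzero coefficients, each at most $1/T$ in size. So $\|Su-u\|\le\delta$.

For $\omega\in\{-1,1\}^J$ define $S_\omega$ by replacing $p$ with the probability density
$$p_\omega(s)=p(s)\Big[1+\frac1{2J}\sum_i\frac{\omega_i\gamma_*}{\gamma(\xi_i)}\big(\cos2\pi\xi_is-\hat p(\xi_i)\big)\Big].$$
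Then
$$\hat p_\omega(\xi)-\hat p(\xi)=\frac1{4J}\sum_i\frac{\omega_i\gamma_*}{\gamma(\xi_i)}\big[\hat p(\xi-\xi_i)+\hat p(\xi+\xi_i)-2\hat p(\xi)\hat p(\xi_i)\big].$$
At the frequencies of $u$, every term in the last bracket decays faster than any power of $J$, except $\hat p(0)=1$. With $\zeta_\omega=\delta\sum_i\omega_ic_{\xi_i}$, it follows for large $n$ that
$$\|S_\omega u-u-\zeta_\omega\|\le2\delta,$$
and that $S_\omega$ has norm at most $2q$ on the span of the $c_{\xi_i}$.

Let $V$ be spanned by $u$ and the $c_{\xi_i}$, and put $f_\omega=\sigma(u+\zeta_\omega)/(2\delta\sqrt n)$. By (A5), every estimator has average risk at least $\sigma^2J/(16n)$. On the other hand, at $f=f_\omega$,
$$nR_n(S_\omega K)\le\sigma^2(1+q\sqrt J)^2+(\sigma^2+L^2)(1+4q^2J).$$
Choose $q$ so that $D$ times the right side is at most $\sigma^2J/32$ for large $J$. Then choose $\varepsilon$ so small that $\|f_\omega\|_\infty\le J^C/\sqrt n\to0$. This gives $\Pi_n(D)\ge\sigma^2J/(32n)$.

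It remains to check (L). Let $u'$ be $u$ with its $j=0$ terms removed. Then $u'$ and the $c_{\xi_i}$ form an orthogonal basis of $V$. We have $\|u'\|\ge1$ for large $n$, because $\gamma(\xi)\to1$ as $\xi\to0$. Since $2q\lambda<1$, the derivative of each basis function along $v$ has norm at most $J^C$. Translation by $sv$ is therefore within $J^C|s|$ of the identity in $d_V$. $\square$

## A Standard Results

**(A1) Gaussian concentration.** If $F$ is an $s$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/(2s^2)}$ for $t\ge0$.

**(A2) The $M^*$ bound** (Vershynin, 2018, Section 9.4). For a bounded subset $\mathcal B$ of a Euclidean space and $k\ge1$, some linear map $\Gamma$ into $\mathbb R^k$ satisfies $\operatorname{diam}(\mathcal B\cap\ker\Gamma)\le Cw(\mathcal B)/\sqrt k$.

**(A3) The VC bound** (Vershynin, 2018, Section 8.3). For the empirical law $\nu$ of $m$ draws from a law $\rho$ on $\mathbb R^k$, the expected supremum of $|\nu-\rho|$ over half-spaces is at most $C\sqrt{k/m}$.

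**(A4) Matrix Bernstein** (Tropp, 2012). Let $B_i$ be independent, identically distributed matrices with $\|B_i\|\le1$ and at most $d$ rows and columns. For $m\ge\log(2d)$,
$$\mathbb E\Big\|m^{-1}\sum_{i\le m}B_i-\mathbb EB_1\Big\|\le C\sqrt{\log(2d)/m}.$$

**(A5) Assouad and Fano** (Tsybakov, 2009, Chapter 2). With Gaussian noise, the Kullback–Leibler divergence between the samples under $f$ and $f'$ is $n\|f-f'\|^2/(2\sigma^2)$.

* Suppose that functions indexed by the $J$-cube have squared distance at least $\delta$ times their Hamming distance, and at most $\sigma^2/n$ for neighbours. Then every estimator has average risk at least $\delta J/16$.
* Among $M$ laws with pairwise divergence at most $\kappa$, every test has average error probability at least $1-(\kappa+\log2)/\log M$.

**(A6) Clipped least squares** (Mourtada et al., 2021, Theorem 1). Suppose that $\mathbb E(Y^2\mid X)\le b^2$, with $X\sim\tilde\mu$ arbitrary. The minimum-norm least squares estimator on a finite-dimensional space $W$, clipped to $[-b,b]$, has risk at most
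$$\inf_{\phi\in W}\|\phi-f\|_{L^2(\tilde\mu)}^2+\frac{8b^2\dim W}{n+1}.$$
We use $b^2=L^2+\sigma^2$. Further clipping to $[-L,L]$ cannot increase the risk.
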